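\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Prop.}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\btheta}{\overline\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\prooflink}[1]{\begin{center}\hyperlink{#1}{\texttt{[Proof in Appendix]}}\end{center}}

\title{The Cost of Split-Proof Stablecoin Redemption\\ under Random Transaction Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primary market AMM (P-AMM) of Klages-Mundt and Schuldenzucker redeems an under-reserved stablecoin at a price that falls gradually from \$1. It keeps the price and the reserve ratio above a floor $\btheta$, and a trader acting alone gains nothing by splitting a redemption. We determine how far the last guarantee extends to a block that holds other traders' orders and is executed in uniformly random order. We allow every anonymous mechanism that settles each order immediately, at a price between $\btheta$ and \$1, and respects the reserve floor.

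Let $\sigma=(r_a-\btheta)/(1-\btheta)$, where $r_a\in(\btheta,1)$ is the initial reserve ratio. If $\sigma\ge1/2$, the flattest P-AMM curve remains split-proof and has the optimal slope. If $\sigma<1/2$, no path independent mechanism that starts at \$1 is split-proof. The least normalized slope that any split-proof mechanism can guarantee is then $\Theta(2^{1/\sigma})$, compared with $1/(2\sigma)$ for the P-AMM, and we construct a mechanism that attains this order. If a gain of $\eps$ per coin is tolerated, the optimal slope exceeds that of the P-AMM by a factor $2^{\Theta(\min(1/\sigma,\,1/\sqrt\eps))}$ for small $\sigma$ and $\eps$. For path independent mechanisms and fixed $\sigma<1/2$, the factor is $2^{\Theta(1/\eps)}$ as $\eps\to0$.
\end{abstract}

\section{Introduction}

A stablecoin whose reserve has lost value cannot pay \$1 to every holder. Its primary market, where coins are returned to the protocol in exchange for reserve assets, has to decide who is paid how much. On a blockchain this decision is usually made one transaction at a time, before the contract knows how many more will follow.

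\paragraph{The P-AMM}
Klages-Mundt and Schuldenzucker \cite{KS} list desiderata for such a market and design the P-AMM to meet them. Five of them concern a single block. The reserve ratio should stay above a floor, redemptions should normally be priced near \$1, the price should be bounded below, the price should not fall steeply, and traders should not profit from subdividing a redemption. Their design follows a piecewise linear price curve and gives priority to keeping its slope small. It meets the fifth desideratum through \emph{path independence}: consecutive redemptions pay the same total as one redemption of their combined size.

\paragraph{Splitting in a crowded block}
During a run, one trader's transactions need not be consecutive. Many holders redeem at once, and their orders are interleaved. If positions in the block are random, each additional transaction is another chance to be near the front, where prices are high. Path independence does not address this motive for splitting. The guarantees in \cite[Theorems~2 and~4]{KS} are for a single trader, and the interaction of several traders is discussed there only informally, as a minor concern. We show that it changes which designs are possible.

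\subsection{This Paper}

We ask how flat a redemption mechanism can be if splitting is to be unprofitable in a randomly ordered block. The answer depends on the position $\sigma\in(0,1)$ of the reserve ratio between the floor and full backing. Our contributions are as follows.
\begin{itemize}
\item We give an example in which splitting against the P-AMM earns several cents per coin (Section~\ref{sec:case}), and we restate the desiderata for mechanisms with arbitrary memory (Section~\ref{sec:model}).

\item We show that a split-proof path independent mechanism starting at \$1 exists if and only if $\sigma\ge1/2$ (Section~\ref{sec:curves}). This threshold is the boundary between cases H and L of \cite{KS}.

\item For $\sigma\le1/2$, we prove that every split-proof mechanism needs normalized slope at least $\frac{1-\sigma}{4}\,2^{1/\sigma}$ (Section~\ref{sec:lower}). The P-AMM needs only $1/(2\sigma)$.

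\item We construct a deterministic, continuous, exactly split-proof mechanism with slope $3\cdot2^{1/\sigma}$ (Section~\ref{sec:design}). The lower bound is therefore tight within a factor of 24.

\item We find the order of the exponent when small gains from splitting are tolerated, both with and without path independence (Section~\ref{sec:approx}).
\end{itemize}

All results rest on the following assumptions. Orders are executed in uniformly random order, and each is settled when it executes. The mechanism cannot tell which orders share an owner. Traders maximize their expected payout, and splitting must be unprofitable whatever the other orders are. As in \cite{KS}, we study one block with fixed reserve asset prices. We consider redemptions only, starting from a state with no recent redemptions.

\subsection{Order Splitting: Related Work}

Serving a randomly ordered line one customer at a time is the standard model of a bank run \cite{DD,Wallace}, and Routledge and Zetlin-Jones \cite{RZ} study state-dependent conversion rates for currency pegs. In these models each agent takes one place in the line. A pseudonymous trader can take many. Randomly permuting a block has also been proposed as a defense against front-running \cite{AACY}. For constant function market makers, path independence and path deficiency are treated in \cite{AC}. Recent work on limits of stablecoin design \cite{MF} concerns a speculator who drains the reserve as asset prices move.

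In a path independent mechanism, an order's expected payout is its Shapley value. It is known that the Shapley value can be manipulated by splitting and merging \cite{Haller,ABEP}, and that the effect of such manipulations is governed by third differences of the underlying game \cite{Segal}. The positive half of our Theorem~\ref{thm:curves} is an instance of this principle, and its proof uses Owen's representation of a random order by independent arrival times \cite{Owen}. Our main bounds concern general mechanisms, whose payouts need not be Shapley values.

The closest work in spirit is by Moulin \cite{Moulin07,Moulin08}, who designs split-proof fees and split-proof random schedules for a queue of jobs. There the designer sees all jobs and controls their order. Mazorra and Della Penna \cite{MD} iterate a two-way split to show that a Sybil-proof rule can distribute at most a fraction $n/2^{n-1}$ of a reward among $n$ identities. Our lower bound also iterates a two-way split, although its exponential comes from the sizes of the orders, which that argument does not involve. Finally, pro-rata batch settlement \cite{JDEVA} is split-proof for any curve, and \cite{KS} mentions batching as an option. It requires waiting for the end of the block. We know of no earlier bound on the cost of split-proofness under immediate settlement.

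\section{Order Splitting: A Case Study}\label{sec:case}

Take a supply of 1, the floor $\btheta=0.3$ used in the figures of \cite{KS}, and a reserve ratio of $0.475$. The flattest P-AMM curve quotes the price $1-1.4x$ until the redeemed amount $x$ reaches $1/2$, and the price $0.3$ afterwards.

Suppose two holders each redeem half of the supply. With one order each, they expect $47.5$ cents per coin. If the first holder sends two equal orders, the other holder is equally likely to be first, second or third. The first holder's expected price rises to $0.3+0.7\cdot\frac7{24}$, or $50.4$ cents. With many small orders it approaches $53.3$ cents, and the other holder's falls to $41.7$ cents. The protocol pays the same total in every case, so the gain comes entirely from the holder who did not split.

\section{Desiderata under Random Ordering}\label{sec:model}

We normalize the initial supply to 1 and use the following notation.
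\begin{center}
\begin{tabular}{c|l}
\textbf{Parameter} & \textbf{Definition}\\ \hline
$\btheta\in[0,1)$ & floor on the price and the reserve ratio; $\theta:=1-\btheta$\\
$r_a\in(\btheta,1)$ & reserve ratio at the start of the block\\
$\sigma\in(0,1)$ & normalized buffer $(r_a-\btheta)/\theta$
\end{tabular}
\end{center}

An \emph{order} is an amount $X>0$ to be redeemed. A \emph{history} $h$ is a finite sequence of orders, and its \emph{volume} is their sum. All volumes are at most 1. A \emph{mechanism} pays
\[
\btheta X+\theta\,s(h,X)
\]
dollars for an order $X$ that executes after the history $h$. We call $s(h,X)$ the \emph{premium}. The function $s$ is arbitrary, so it may include fees, discounts for size, and any dependence on earlier orders. The conditions below are linear in $s$, so our lower bounds also cover randomized mechanisms, by taking expectations.

\paragraph{Floors}
A mechanism is \emph{admissible} if $0\le s(h,X)\le X$ and the premiums along every history sum to at most $\sigma$. The first condition keeps prices in $[\btheta,1]$. The second is equivalent to the reserve never falling below $\btheta$ times the remaining supply. These are desiderata 3 and 1 of \cite{KS}.

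\paragraph{Slope}
A mechanism \emph{has slope $a$} if, whenever $h$ has volume $x$,
\begin{equation}\label{eq:slope}
s(h,X)\ \ge\ \int_x^{x+X}(1-az)\,\de z .
\end{equation}
In dollars, each order receives at least what the line $1-\theta a z$ would pay. Every price curve that starts at \$1 and is $\theta a$-Lipschitz satisfies \eqref{eq:slope}, so this is a weak form of desiderata 2 and 4. A single order of size $\min(1,2\sigma)$ shows that an admissible mechanism needs
\[
a\ \ge\ \hat a:=\begin{cases}2(1-\sigma), & \sigma\ge1/2,\\ 1/(2\sigma), & \sigma\le1/2.\end{cases}
\]
The P-AMM attains this bound: $\theta\hat a$ is the slope $\hat\alpha$ of \cite[Section~5]{KS}, in cases H and L respectively.

\paragraph{Split-proofness}
Let a block consist of an order $X$ and a list $\cO$ of other orders, all executed in uniformly random order. Write $A(X;\cO)$ for the expected premium of the order $X$, divided by $X$. A mechanism is \emph{$\eps$-split-proof} if, for all $X$ and $\cO$ of total volume at most 1 and every split $X=X_1+\dots+X_K$,
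\[
\sum_{i=1}^K X_i\,A\big(X_i;\ \cO,(X_l)_{l\ne i}\big)\ \le\ X\,A(X;\cO)+\eps X .
\]
Splitting then earns at most $\theta\eps$ dollars per coin. For $\eps=0$ we say \emph{split-proof}. The P-AMM satisfies this inequality with $\eps=0$ when $\cO$ is empty.

Let $a^*(\sigma,\eps)$ be the infimum of the slopes of admissible $\eps$-split-proof mechanisms.

\section{Path Independent Mechanisms}\label{sec:curves}

A mechanism is \emph{path independent} if the total premium of a history is a function $B(x)$ of its volume. Then $s(h,X)=B(x+X)-B(x)$. We write $q(x):=B(x)/x$ for the average premium. Blocks of equal orders already restrict $q$ severely.

\begin{lemma}\label{lem:equal}
Let an admissible path independent mechanism be $\eps$-split-proof. For every integer $n\ge2$ and every $z\in(0,1/n]$,
\begin{equation}\label{eq:equal}
q(z)\ \le\ (n-1)\,q\big((n-1)z\big)-(n-2)\,q(nz)+2(n-1)\eps .
\end{equation}
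In particular, $q(1/n)\le2\sigma+2n\eps$.
\end{lemma}
\prooflink{pf:equal}

\begin{theorem}\label{thm:curves}
The following hold for path independent mechanisms.
\begin{enumerate}
\item If $B(x)=\int_0^xp$ with $p$ concave on $[0,1]$, the mechanism is split-proof. Consequently $a^*(\sigma,0)=\hat a$ for $\sigma\ge1/2$.
\item If $\sigma<1/2$, no admissible path independent mechanism with $q(x)\to1$ as $x\to0$ is split-proof. In particular, none with finite slope is.
\end{enumerate}
\end{theorem}
\prooflink{pf:curves}

Part 1 applies to the P-AMM whenever its curve has no final flat segment, as in cases II h and III H of \cite{KS}. A concave price that starts at \$1 and stays above $\btheta$ averages at least $(1+\btheta)/2$, which the reserve cannot afford if $\sigma<1/2$. Part 2 shows that no other shape helps, including the sigmoidal curves suggested in \cite{KS}.

\section{A Lower Bound for All Mechanisms}\label{sec:lower}

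Without path independence, a designer can penalize fragmented orders. However, an order that stands first in the block must still be paid well if it is small. Our lower bound passes this obligation from small orders to large ones.

Start with one order for the entire supply. Halve it, halve one of the halves, and continue. After $n-1$ steps the block is
\[
\tfrac12,\ \tfrac14,\ \dots,\ 2^{1-n},\ 2^{1-n}.
\]
Split-proofness prevents the expected premium per coin of the smallest order from rising at any step. That order is exponentially small, but it competes with only $n-1$ others, so it stands first with probability $1/n$. Unless the slope is exponential in $n$, it is then paid almost \$1 per coin. The original order must therefore receive a premium of almost $1/n$, and this cannot exceed $\sigma$.

\begin{lemma}\label{lem:halving}
Let an admissible $\eps$-split-proof mechanism have slope $a$. For every $V\in(0,1]$ and every integer $n\ge1$,
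\[
\frac\sigma V\ \ge\ \frac1n\left(1-\frac{aV\,2^{1-n}}{n+1}\right)-n\eps .
\]
\end{lemma}
\prooflink{pf:halving}

\begin{theorem}\label{thm:lower}
For every integer $n\ge1$ we have $a^*(\sigma,0)\ge(n+1)\,2^{n-1}(1-n\sigma)$. In particular, for $\sigma\le1/2$,
\[
a^*(\sigma,0)\ \ge\ \frac{1-\sigma}{4}\;2^{1/\sigma}.
\]
\end{theorem}
\prooflink{pf:lower}

The gap to the P-AMM is large at moderate parameter values.
\begin{center}
\begin{tabular}{l|cccc}
Buffer $\sigma$ & $1/2$ & $1/4$ & $1/10$ & $1/20$\\ \hline
Slope $\hat a$ of the P-AMM & $1$ & $2$ & $5$ & $10$\\
Lower bound with $n=1/\sigma-1$ & $1$ & $4$ & $256$ & $262{,}144$
\end{tabular}
\end{center}

The bound remains exponential for traders who can send only two transactions. The same argument limits the amount that can be redeemed at exactly \$1, which would otherwise be $\sigma$.

\begin{proposition}\label{prop:halves}
Let $\sigma\le1/2$, and consider an admissible mechanism in which splitting an order into two equal halves is never profitable.
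\begin{enumerate}
\item If it has slope $a$, then $a\ge\frac\sigma2\,2^{1/\sigma}$.
\item If it pays \$1 per coin to every first order of size at most $u\in(0,1]$, then $u<4\cdot2^{-1/\sigma}$.
\end{enumerate}
\end{proposition}
\prooflink{pf:halves}

\section{Design of a Split-Proof Mechanism}\label{sec:design}

We fix a small unit $u>0$. In the formulas that define the mechanism, sizes and premiums are measured in multiples of $u$. We first describe the mechanism for orders of size at least 1 and then extend it to all orders.

\subsection{Simplified Design with a Minimum Order Size}

The halving argument suggests what to pay. Suppose an order of size 1 is paid \$1 per coin when it stands first. An order of size $2^\ell$ facing $m$ others reaches size 1 after $\ell$ halvings, and then faces $m+\ell$ others. Its expected premium per coin must therefore be at least $1/(m+1+\ell)$. We aim to pay this amount and no more.

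The mechanism does not know $m$. It sees only the number of earlier orders, which is uniform on $\{0,\dots,m\}$. For $\ell\ge0$ define the rates
\[
w_0(\ell):=\frac1{1+\ell},\qquad
w_j(\ell):=\frac{\ell}{j+\ell}-\frac{\ell}{j+1+\ell}=\frac{\ell}{(j+\ell)(j+1+\ell)}\quad(j\ge1).
\]
They are non-negative, and they telescope to the desired average for every $m$ at once:
\begin{equation}\label{eq:average}
\frac1{m+1}\sum_{j=0}^m w_j(\ell)=\frac1{m+1+\ell}.
\end{equation}
Define the \emph{level} of an order by
\[
\ell(X):=\max\Big(0,\ \log_2\frac{1+X}2\Big).
\]
The simplified mechanism gives the premium $X\,w_j(\ell(X))$ to an order $X$ with $j$ predecessors. Large orders receive less per coin than small ones at the front of the block, and more far back. The level is a shifted logarithm so that the following lemma holds.

\begin{lemma}\label{lem:g}
For real $c\ge1$, the function $g_c(X):=X/(c+\ell(X))$ is concave and non-decreasing on $[0,\infty)$. Moreover, for all $k\ge1$ and $Z_1,\dots,Z_k>0$,
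\[
\sum_{i=1}^k g_{c+k-1}(Z_i)\ \le\ g_c(Z_1+\dots+Z_k).
\]
\end{lemma}
\prooflink{pf:g}

\subsection{Continuous Design}

If every order advanced the counter $j$, a negligible order could move the price sharply. We therefore count small orders fractionally. Mark each order $Y$ of the history $h$ independently with probability $\min(1,Y)$, and let $N_h$ be the number of marked orders. The \emph{counting mechanism} with unit $u$ is
\begin{equation}\label{eq:mechanism}
s(h,X):=X\cdot\E\big[w_{N_h}(\ell(X))\big].
\end{equation}
The marks serve only to define this expectation, and the mechanism is deterministic.

\begin{theorem}\label{thm:upper}
Let $\sigma\in(0,1)$ and $u=\frac13\,2^{-1/\sigma}$. The counting mechanism is admissible and split-proof, and it has slope $1/u$. It pays \$1 per coin to a first order of size at most $u$, and its premium per coin is $(1/u)$-Lipschitz in the size of each order. Hence, for $\sigma\le1/2$,
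\[
\tfrac18\cdot2^{1/\sigma}\ \le\ a^*(\sigma,0)\ \le\ 3\cdot2^{1/\sigma}.
\]
\end{theorem}
\prooflink{pf:upper}

Part 2 of Prop.~\ref{prop:halves} is thus also tight up to a constant factor.

\begin{remark}
With a minimum order size of $u$, the contract stores one counter and evaluates one logarithm per order. Without it, the contract must track the distribution of $N_h$, and we do not claim a constant-time implementation. Unlike the P-AMM, the counting mechanism may pay less than the current reserve ratio, though never less than $\btheta$.
\end{remark}

\section{Approximate Split-Proofness}\label{sec:approx}

A designer may accept a small gain from splitting in return for a flatter price. The next theorem describes this trade-off.

\begin{theorem}\label{thm:approx}
Let $\sigma\le1/2$, $\eps\in(0,1]$ and $M:=\min(1/\sigma,\,1/\sqrt\eps)$. Then
\[
2^{M/2-4}\ \le\ \frac{a^*(\sigma,\eps)}{\hat a}\ \le\ 2^{10M+1}.
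\]
\end{theorem}
\prooflink{pf:approx}

The square root appears because $n$ halvings may lose $n\eps$ in total, while the premium at stake is $1/n$. For the upper bound we let the premium of the counting mechanism fade to zero over $O(1/\sqrt\eps)$ levels. Path independent mechanisms do much worse.

\begin{theorem}\label{thm:approxcurves}
Fix $\sigma<1/2$. As $\eps\to0$, the infimum of the slopes of admissible, path independent, $\eps$-split-proof mechanisms is $2^{\Theta(1/\eps)}$, with constants that may depend on $\sigma$.
\end{theorem}
\prooflink{pf:approxcurves}

\section{Concluding Remarks}

When the reserve ratio is at least halfway from the floor to full backing, the flattest P-AMM curve is split-proof in a randomly ordered block and no admissible mechanism has a smaller slope. Below that point, a split-proof mechanism starting at \$1 must give up path independence, and its slope must grow like $2^{1/\sigma}$. Near the floor this is close to the discontinuous price drop that the P-AMM was designed to avoid. A designer who wants a gradual price there must accept some gain from splitting or leave our model, for example by settling in batches.

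Several questions remain. We have not found the exact constant in Theorem~\ref{thm:upper} or the exact exponents in Section~\ref{sec:approx}. Our definition of split-proofness covers every list of competing orders, and a designer who knows their distribution may do better. It would also be useful to treat blocks ordered by priority fees, and redemptions spread over many blocks.

\appendix
\section{Proofs}

We repeatedly use that $t\,2^{-t}\le1$ and $t^2\,2^{-t}\le3/2$ for $t\ge0$, and that $t\,2^{-t}\ge1/2$ for $t\in[1,2]$.

\subsection{Technical Lemmas}

\paragraph{Lemma~\ref{lem:equal}}\hypertarget{pf:equal}{}
\begin{proof}
Let a trader with $2z$ face $n-2$ orders of size $z$. If the trader splits into halves, the block has $n$ equal orders, and by symmetry the trader expects $\frac2nB(nz)=2z\,q(nz)$. Otherwise the number of orders ahead of the trader is uniform on $\{0,\dots,n-2\}$, and the trader expects
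\[
\frac1{n-1}\sum_{i=0}^{n-2}\Big(B\big((i+2)z\big)-B(iz)\Big)=\frac{B(nz)+B\big((n-1)z\big)-B(z)}{n-1}.
\]
The first amount exceeds the second by at most $2z\eps$. Multiplying by $(n-1)/z$ gives \eqref{eq:equal}.

Premiums are non-negative, so $B$ is non-decreasing. For $z=1/n$ we thus have $(n-1)q((n-1)z)=nB(1-z)\le nB(1)$. Since $q(1)=B(1)\le\sigma$, inequality \eqref{eq:equal} gives $q(1/n)\le2\sigma+2n\eps$.
\end{proof}

\paragraph{Lemma~\ref{lem:halving}}\hypertarget{pf:halving}{}
\begin{proof}
For $j\ge0$ let $V_j:=2^{-j}V$, $\cO_j:=(V_1,\dots,V_j)$ and $A_j:=A(V_j;\cO_j)$. The order $V_j$ and the list $\cO_j$ have total volume $V$. If $V_j$ is split into halves, each half faces the list $\cO_{j+1}$. Hence $A_{j+1}\le A_j+\eps$. Admissibility gives $A_0\le\sigma/V$, so
\begin{equation}\label{eq:chain}
A_{n-1}\ \le\ \sigma/V+(n-1)\eps .
\end{equation}

Now split $X:=V_{n-1}$ into $K$ equal pieces. Let $S$ be the volume of the pieces that precede all $n-1$ orders of $\cO_{n-1}$. These pieces form a prefix of the block, so by \eqref{eq:slope} they earn at least $S-aS^2/2$ together. The remaining pieces earn at least 0. One given piece lies in the prefix with probability $1/n$, and two given pieces do with probability $2/(n(n+1))$. Therefore
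\[
\E S=\frac Xn,\qquad \E S^2=\frac{X^2}{K^2}\left(\frac Kn+\frac{2K(K-1)}{n(n+1)}\right).
\]
Applying $\eps$-split-proofness and letting $K\to\infty$ yields
\[
A_{n-1}+\eps\ \ge\ \frac1n-\frac{aX}{n(n+1)}.
\]
Together with \eqref{eq:chain}, this is the claim.
\end{proof}

\paragraph{Lemma~\ref{lem:g}}\hypertarget{pf:g}{}
\begin{proof}
On $[0,1]$ we have $g_c(X)=X/c$. For $X\ge1$ we have $g_c(X)=X\ln2/L$, where $L:=(c-1)\ln2+\ln(1+X)$, and
\[
g_c'(X)=\frac{\ln2}L-\frac{X\ln2}{(1+X)L^2},\qquad
g_c''(X)=\ln2\cdot\frac{2X-(2+X)L}{(1+X)^2L^3}.
\]
The right derivative at $X=1$ is less than $1/c$. Also $g_c''\le0$, because $L\ge\ln(1+X)\ge2X/(2+X)$. So $g_c$ is concave. A non-negative concave function on $[0,\infty)$ is non-decreasing.

Let $S=\sum_iZ_i$. Since $1+S\le k(1+S/k)$, we have $\ell(S)\le\ell(S/k)+\log_2k\le\ell(S/k)+k-1$. By concavity,
\[
\sum_i g_{c+k-1}(Z_i)\ \le\ \frac{S}{c+k-1+\ell(S/k)}\ \le\ g_c(S).\qedhere
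\]
\end{proof}

\subsection{Main Results}

\paragraph{Theorem~\ref{thm:curves}}\hypertarget{pf:curves}{}
\begin{proof}
1. Generate the random order by independent arrival times, uniform on $[0,1]$. Fix an order $Y$ of $\cO$ and condition on the arrival times of all orders of $\cO$. Let $t$ be the time of $Y$, and let $Z$ be the volume of $\cO$ that arrives earlier. If the trader's volume before time $t$ is $S$, then $Y$ earns
\[
\phi(S)=\int_0^Yp(Z+S+z)\,\de z,
\]
which is concave in $S\in[0,X]$. For every split we have $\E S=tX$. Since $\phi$ lies above its chord, $\E\phi(S)\ge(1-t)\phi(0)+t\phi(X)$. The right-hand side is what $Y$ expects if the trader does not split. So splitting weakly benefits every other order. The total premium of the block is fixed by path independence, and hence splitting does not benefit the trader.

For $\sigma\ge1/2$ take $p(z)=1-\hat az$. Then $\hat a\le1$, so $0\le p\le1$, and $B(1)=1-\hat a/2=\sigma$. This mechanism is admissible and split-proof with slope $\hat a$.

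2. By Lemma~\ref{lem:equal}, split-proofness gives $q(1/n)\le2\sigma<1$ for all $n\ge2$, so $q$ does not tend to 1. A finite slope $a$ would give $1-ax/2\le q(x)\le1$.
\end{proof}

\paragraph{Theorem~\ref{thm:lower}}\hypertarget{pf:lower}{}
\begin{proof}
The first bound is Lemma~\ref{lem:halving} with $V=1$ and $\eps=0$. For $\sigma\le1/2$ choose $n=\lfloor1/\sigma\rfloor-1\ge1$ and put $t:=1/\sigma-n\in[1,2)$. Then $1-n\sigma=t\sigma$ and $(n+1)\sigma\ge1-\sigma$, so
\[
(n+1)\,2^{n-1}(1-n\sigma)=(n+1)\sigma\cdot\frac{t\,2^{-t}}2\cdot2^{1/\sigma}\ \ge\ \frac{1-\sigma}4\,2^{1/\sigma}.\qedhere
\]
\end{proof}

\paragraph{Prop.~\ref{prop:halves}}\hypertarget{pf:halves}{}
\begin{proof}
The derivation of \eqref{eq:chain} uses only splits into halves. Take $V=1$, $\eps=0$ and $X=2^{1-n}$. The order $X$ stands first with probability $1/n$, and premiums are non-negative. Writing $\emptyset$ for the empty history, we obtain
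\[
\sigma\ \ge\ A_{n-1}\ \ge\ \frac1n\cdot\frac{s(\emptyset,X)}X .
\]
In part 1 we have $s(\emptyset,X)/X\ge1-a2^{-n}$, so $a\ge2^n(1-n\sigma)$. With $n$ and $t$ as in the previous proof, this equals $\sigma\,t2^{-t}\,2^{1/\sigma}\ge\frac\sigma22^{1/\sigma}$. In part 2 take $n=\lceil\log_2(1/u)\rceil+1$. Then $X\le u$, so $1/\sigma\le n<\log_2(1/u)+2$.
\end{proof}

\begin{remark}
Suppose each transaction costs the trader $\theta\gamma$ dollars in gas. The $j$th step of the chain becomes $A_{j+1}\le A_j+2^j\gamma$, and the same proof gives $a\ge2^n(1-n\sigma-n2^{n-1}\gamma)$ for every $n$. Gas thus weakens the bound only once the premium on the smallest order is comparable to the cost of a transaction.
\end{remark}

\paragraph{Theorem~\ref{thm:upper}}\hypertarget{pf:upper}{}
\begin{proof}
We measure sizes and premiums in units of $u$, so the supply is $1/u$.

\textbf{Split-proofness.} Mark all orders of the block independently of each other and of the ordering. By \eqref{eq:average}, if $m$ of the other orders are marked, an order of level $\ell$ has expected rate $1/(m+1+\ell)$. Condition on the number $m$ of marked orders in $\cO$. An unsplit order $X$ earns $g_{m+1}(X)$.

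Consider a split $X_1,\dots,X_K$. Let $I$ be the random set of marked pieces, and put
\[
k:=|I|,\qquad Z_i:=\max(1,X_i),\qquad S:=\sum_{i\in I}Z_i .
\]
Then $X_i=Z_i\Pr(i\in I)$, $\ell(X_i)=\ell(Z_i)$ and $\E S=X$. The event $i\in I$ is independent of $I\setminus\{i\}$. So the pieces earn
\begin{equation}\label{eq:pieces}
\sum_{i=1}^K\E\,\frac{X_i}{m+1+|I\setminus\{i\}|+\ell(X_i)}
=\E\sum_{i\in I}\frac{Z_i}{m+k+\ell(Z_i)} .
\end{equation}
By Lemma~\ref{lem:g} and Jensen's inequality, this is at most $\E\,g_{m+1}(S)\le g_{m+1}(X)$.

\textbf{Admissibility.} For all $j\ge0$,
\[
0\le w_j(\ell)\le\frac1{2j+1+\ell},
\]
because $(j+\ell)(j+1+\ell)\ge\ell(2j+1+\ell)$. In particular $0\le s\le X$.

Fix a history. An order $X\le1$ earns $X\Pr(N_h=0)$, which is the probability that it is the first marked order. All such orders together earn at most 1. Let $Y_1,Y_2,\dots$ be the orders larger than 1, in order of execution. They are always marked, so $Y_i$ has at least $i-1$ marked predecessors. It earns at most
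\[
\frac{Y_i}{2i-1+\ell(Y_i)}=\frac{Y_i}{\log_2\big(4^{i-1}(1+Y_i)\big)}\ \le\ 4^{1-i}\,g_1\big(4^{i-1}Y_i\big).
\]
The weights $\frac34\,4^{1-i}$ sum to at most 1, and $g_1(0)=0$. By Lemma~\ref{lem:g}, these orders together earn at most $\frac43g_1(\frac34\sum_iY_i)\le\frac43g_1(\frac3{4u})$. In the original units, the total premium is at most
\[
u+\frac1{\log_2\big(1+\frac3{4u}\big)}\ \le\ \frac{\sigma^2}2+\frac\sigma{1+\sigma}\ \le\ \sigma .
\]
Here we used $2^{-1/\sigma}\le\frac32\sigma^2$ and $\frac3{4u}\ge2^{1+1/\sigma}$.

\textbf{Slope.} We have $w_0(\ell(X))\ge1-X/2$. Indeed, the left-hand side is 1 for $X\le1$ and at least $1/2$ for $X\le2$, while the right-hand side is negative for $X>2$. If $h$ has volume $x$, then $\Pr(N_h=0)\ge1-x$. Since $yz\ge y+z-1$ on $[0,1]^2$,
\[
s(h,X)\ \ge\ X\Pr(N_h=0)\,w_0(\ell(X))\ \ge\ X\,(1-x-X/2).
\]
In the original units this is \eqref{eq:slope} with $a=1/u$.

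\textbf{Remaining claims.} A first order $X\le1$ has rate $w_0(0)=1$. Changing an earlier order by $\delta$ changes its marking probability by at most $\delta$. All rates lie in $[0,1]$, so $s/X$ changes by at most $\delta$. Finally, $\ell$ is 1-Lipschitz. So is each $w_j$, being a difference of two functions with derivatives in $[0,1]$. Hence $s/X$ is 1-Lipschitz in $X$. The lower bound on $a^*$ is Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Proofs regarding Approximate Split-Proofness}

\paragraph{Theorem~\ref{thm:approx}}\hypertarget{pf:approx}{}
\begin{proof}
\textbf{Lower bound.} If $M<2$, the claim follows from $a\ge\hat a$. Otherwise let $n=\lfloor M/2\rfloor$ and $V=2n\sigma\le1$. Then $n^2\eps\le1/4$, and Lemma~\ref{lem:halving}, multiplied by $n$, gives
\[
\frac12\ \ge\ 1-\frac{2n\sigma a\,2^{1-n}}{n+1}-\frac14 .
\]
Hence $a\ge2^{n-3}/(2\sigma)\ge2^{M/2-4}\,\hat a$.

\textbf{Construction.} If $M=1/\sigma$, Theorem~\ref{thm:upper} suffices, since $\hat a\ge1$. Otherwise let $J:=5/\sqrt\eps=5M\ge5$ and $u:=\sigma4^{-J}$. In units of $u$, define
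\[
\chi(\ell):=\max\big(0,\,1-\ell^2/J^2\big),\qquad
s(h,X):=X\,\chi(\ell(X))^2\;\E\big[w_{N_h}(\ell(X)/2)\big].
\]

\textbf{Admissibility and slope.} Clearly $0\le s\le X$. As before, orders $X\le1$ earn at most 1 in total. Only orders of level less than $J$ earn anything, and their size is less than $2^{J+1}$. For such orders and $j\ge1$ we have $w_j(\ell/2)\le\frac{J}{2j(j+1)}$. The $i$th order larger than 1 has at least $i-1$ marked predecessors. So the total premium is at most
\[
1+2^{J+1}\Big(1+\sum_{j\ge1}\frac J{2j(j+1)}\Big)=1+2^J(2+J)\ \le\ 4^J=\frac\sigma u .
\]
The rate $\chi(\ell(X))^2\,w_0(\ell(X)/2)$ is 1 for $X\le1$ and at least $(24/25)^2\cdot\frac23>\frac12$ for $X\le2$. As in the previous proof, the mechanism therefore has slope $1/u=2^{10M+1}\hat a$.

\textbf{Gain from splitting.} We use $m$, $I$, $k$, $Z_i$ and $S$ as in the previous proof. If $X\le1$, all levels are 0, and each piece has expected rate at most $1/(m+1)$, the rate of the unsplit order. So assume $X>1$, and write
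\[
\ell_i:=\ell(Z_i),\qquad d_i:=\ell(X)-\ell_i,\qquad \chi_i:=\chi(\ell_i),\qquad \chi_X:=\chi(\ell(X)).
\]
Since $1\le Z_i\le X$, we have $0\le d_i\le\log_2(X/Z_i)$. Thus $Z_i\le2^{-d_i}X$, and
\begin{equation}\label{eq:d}
Z_id_i\le X,\qquad Z_id_i^2\le\tfrac32X .
\end{equation}
The unsplit order earns $2\chi_X^2\,g_{2m+2}(X)$. As in \eqref{eq:pieces}, the pieces earn $\E T$, where
\[
T:=\sum_{i\in I}\frac{Z_i\,\chi_i^2}{m+k+\ell_i/2}.
\]
We claim that, for every $I$,
\begin{equation}\label{eq:T}
T\ \le\ 2\chi_X^2\,g_{2m+2}(S)+24X/J^2 .
\end{equation}
This suffices, because $\E\,g_{2m+2}(S)\le g_{2m+2}(X)$ and $24/J^2\le\eps$. The case $k=0$ is trivial.

\emph{Case $k=1$.} Let $I=\{i\}$, so that $S=Z_i$. We have
\[
\chi_i^2-\chi_X^2\ \le\ 2(\chi_i-\chi_X)\ \le\ 2d_i(d_i+2\ell_i)/J^2 .
\]
By \eqref{eq:d},
\[
T-2\chi_X^2\,g_{2m+2}(S)=\frac{Z_i(\chi_i^2-\chi_X^2)}{m+1+\ell_i/2}\ \le\ \frac{2Z_i(d_i^2+4d_i)}{J^2}\ \le\ \frac{11X}{J^2}.
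\]

\emph{Case $k\ge2$.} The function $\chi$ is $(2/J)$-Lipschitz, so $\chi_i\le\chi_X+2d_i/J$. The Cauchy--Schwarz inequality gives $\frac{(y+z)^2}{P+Q}\le\frac{y^2}P+\frac{z^2}Q$ for $P,Q>0$. Taking $Q=(k-1)/2$, we obtain
\[
\frac{\chi_i^2}{m+k+\ell_i/2}\ \le\ \frac{\chi_X^2}{m+1+(k-1+\ell_i)/2}+\frac{8d_i^2}{(k-1)J^2}.
\]
Multiply by $Z_i$ and sum over $i\in I$. By Lemma~\ref{lem:g}, the first terms sum to
\[
2\chi_X^2\sum_{i\in I}g_{2m+2+k-1}(Z_i)\ \le\ 2\chi_X^2\,g_{2m+2}(S).
\]
By \eqref{eq:d}, the second terms sum to at most $\frac{12k}{k-1}X/J^2\le24X/J^2$. This proves \eqref{eq:T}.
\end{proof}

\paragraph{Theorem~\ref{thm:approxcurves}}\hypertarget{pf:approxcurves}{}
\begin{proof}
\textbf{Lower bound.} For $z\le1/4$, inequality \eqref{eq:equal} with $n=3$ and $n=4$ reads
\[
q(z)\le2q(2z)-q(3z)+4\eps,\qquad q(z)\le3q(3z)-2q(4z)+6\eps .
\]
Adding three times the first to the second gives
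\[
q(z)-q(2z)\ \le\ \tfrac12\big(q(2z)-q(4z)\big)+\tfrac92\eps .
\]
Let $\delta_l:=q(2^{-l})-q(2^{1-l})$. Since $\delta_1\le1$, induction gives $\delta_l\le2^{1-l}+9\eps$ for all $l\ge1$. For $1\le i\le j$, sum this over $i<l\le j$ and bound $q(2^{-i})$ by Lemma~\ref{lem:equal}. If the mechanism has slope $a$, we get
\[
1-a\,2^{-j-1}\ \le\ q(2^{-j})\ \le\ 2\sigma+2^{i+1}\eps+2^{1-i}+9j\eps .
\]
Put $\eta:=1-2\sigma>0$, fix $i$ with $2^{1-i}\le\eta/4$, and let $j:=\lfloor\eta/(36\eps)\rfloor$. For small $\eps$ we have $j\ge i$ and $2^{i+1}\eps\le\eta/4$. Then $a\ge\eta\,2^{j-1}=2^{\Omega(1/\eps)}$.

\textbf{Upper bound.} Let $R:=\sigma/\eps$ and $u:=Re^{-1/\eps}$. Take $B(x)=\int_0^xp$ with
\[
p(x):=\max\big(0,\ 1-\eps\ln(1+x/u)\big)=\max\Big(0,\ \eps\ln\frac R{u+x}\Big).
\]
Then $0\le p\le1$ and $B(1)\le\int_0^R\eps\ln(R/z)\,\de z=\sigma$, so the mechanism is admissible. It has slope $\eps/u=\eps^2e^{1/\eps}/\sigma$.

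Fix a split of $X$ and pick one of the trader's coins uniformly at random. Let $Z$ be the volume of $\cO$ redeemed before that coin, and let $S$ be the trader's own volume redeemed before it. The trader's expected premium per coin is $\E\,p(Z+S)$. The variable $S$ is uniform on $[0,X]$. The law of $Z$ does not depend on the split, because each piece is ordered uniformly at random relative to $\cO$. Since $p$ is non-increasing, the unsplit order earns at least $\E\,p(Z+X)$ per coin. The gain per coin is therefore at most
\[
\E\big[p(Z+S)-p(Z+X)\big]\ \le\ \eps\,\E\ln\frac{u+Z+X}{u+Z+S}\ \le\ \eps\,\E\ln\frac XS\ =\ \eps .\qedhere
\]
\end{proof}

\end{document}
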